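# Kernel Matching When the Propensity Score Is Nearly Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel matching on an estimated propensity score is often applied to data with little or no confounding, but its large-sample theory excludes this case. We show that the exclusion matters. In a completely randomized experiment, the kernel-matching estimators of the average treatment effect (ATE) and the average treatment effect on the treated (ATT) are in general inconsistent when the bandwidth has order $N^{-1/2}$. For the Gaussian kernel and $h=N^{-\kappa}$ with $0<\kappa<1$, the error has order $N^{-\min(1/2,\,|2\kappa-1|)}$, and we find the limit distribution for every such $\kappa$. We then obtain sharp conditions for validity uniformly over the strength of confounding. The usual ATE confidence interval is uniformly valid if and only if $h=o(N^{-3/4})$, whereas the pointwise condition is $h=o(N^{-1/4})$. Multiplying the bandwidth by the standard deviation of the fitted scores restores uniform validity under the pointwise condition.

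## 1. Introduction

Matching on the propensity score reduces covariate adjustment to a one-dimensional problem (Rosenbaum and Rubin, 1983). Kernel matching solves that problem by imputing each missing outcome with a kernel-weighted average from the opposite group. Heckman, Ichimura and Todd (1998) founded its large-sample theory. Ding et al. (2025) give normal limits for the ATE and ATT with a maximum likelihood score when $Nh\to\infty$ and $Nh^4\to0$. They implement the method with a Gaussian kernel and $h\approx N^{-1/2}$, and one of their applications is the experimental sample of the National Supported Work (NSW) program.

This application raises a question. In a completely randomized experiment the true score is constant, so the fitted scores differ only through estimation error. Their spread has order $N^{-1/2}$, the same order as the bandwidth. What does kernel matching estimate in this situation, and which bandwidths are safe when the amount of confounding is unknown?

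The available limit theorems do not answer this question, because they assume that the true score has a density. This holds for the two papers above, for nearest-neighbor matching (Abadie and Imbens, 2016; He and Han, 2023), for caliper matching (Kormos, van der Pas and van der Vaart, 2023), and for matching on an augmented score (Ulloa-Pérez, Carone and Luedtke, 2024).

Several other works are related. Frölich (2005) and Busso, DiNardo and McCrary (2014) study the bandwidth and finite-sample bias of kernel matching. Rubin and Thomas (1992) show, for normal covariates, that matching on an estimated score removes chance imbalance. King and Nielsen (2019) argue that pruning by the score can worsen balance in data that already resemble an experiment. Sävje (2022) proves that matching without replacement can be inconsistent because controls run out. The failure studied here involves neither pruning nor a shortage of controls.

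This paper makes three contributions. First, we prove that kernel matching can be inconsistent in a randomized experiment with a correctly specified score model, and we identify its random limit. Second, we find its rate and limit distribution at the other bandwidth orders. Root-$N$ consistency fails between $N^{-3/4}$ and $N^{-1/4}$. Third, we give necessary and sufficient bandwidth conditions for uniform consistency and uniform coverage, together with a simple repair. To our knowledge, these are the first limit theorems for propensity score matching that hold uniformly through a constant score. The direction of the index is unidentified at that point, and we borrow the drifting-sequence approach used for weak identification (Andrews and Cheng, 2012).

Section 2 introduces the notation and Section 3 states the results. Section 4 works out examples, Section 5 returns to the NSW experiment, and Section 6 concludes. Proofs are in Appendix A.

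## 2. Basic Notation and Nearly Constant Propensity Scores

The law of the covariates $X\in\mathbb R^d$ and the potential outcomes $Y(0),Y(1)$ is fixed throughout. We observe $N$ independent copies of $(Y,W,X)$, where $Y=Y(W)$. Let $\mu_w(X)=E\{Y(w)\mid X\}$, and let $F$ be the logistic function.

**Assumption 1.**

(i) $X$, $Y(0)$ and $Y(1)$ are bounded, $\Sigma=\operatorname{Cov}(X)$ is nonsingular, and $E\operatorname{Var}\{Y(0)\mid X\}>0$.

(ii) Under $P_\gamma$, where $\gamma=(\alpha,\beta)$,
$$\Pr\{W=1\mid X,Y(0),Y(1)\}=p_\gamma(X)=F(\alpha+\beta^\top X).$$

The estimands are $\tau=E\{Y(1)-Y(0)\}$ and $\tau_t=\tau_t(\gamma)=E_\gamma\{Y(1)-Y(0)\mid W=1\}$. Let $\hat\gamma=(\hat\alpha,\hat\beta)$ be the maximum likelihood estimator, and put $\hat p_i=p_{\hat\gamma}(X_i)$ and $N_1=\sum_iW_i$. For a kernel $K$ and bandwidth $h$, define
$$\hat m_{w,i}=\frac{\sum_{j:W_j=w}Y_jK\{(\hat p_j-\hat p_i)/h\}}{\sum_{j:W_j=w}K\{(\hat p_j-\hat p_i)/h\}}.$$
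The kernel-matching estimators are
$$\hat\tau=\frac1N\sum_i(2W_i-1)(Y_i-\hat m_{1-W_i,i}),\qquad \hat\tau_t=\frac1{N_1}\sum_iW_i(Y_i-\hat m_{0,i}).$$

The true parameter $\gamma_N$ may depend on $N$. It ranges over a compact set $\Gamma$ whose interior contains a point $(\alpha_0,0)$. This point is a completely randomized experiment with treatment probability $\pi=F(\alpha_0)$. Put $v=\pi(1-\pi)$.

We call $\gamma_N$ *nearly randomized* if $\alpha_N\to\alpha_0$ and $\sqrt N\,v\beta_N\to\zeta\in\mathbb R^d$. Along such a sequence,
$$Z_N:=\sqrt N\,v\hat\beta\xrightarrow{d}Z\sim\mathcal N(\zeta,v\Sigma^{-1}).$$
Write $\Theta=Z/|Z|$. The results for small bandwidths need the following smoothness condition.

**Assumption 2.**

(i) For each unit vector $\theta$, the variable $\theta^\top X$ has an absolutely continuous density $f_\theta$ on $\mathbb R$, and $\theta\mapsto f_\theta'$ is continuous in $L^1(\mathbb R)$.

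(ii) $E\{Y(w)\mid\theta^\top X=y\}=m_w(\theta,y)$ for a twice continuously differentiable function $m_w$ on $\mathbb R^d\times\mathbb R$.

The densities need not be bounded away from zero, and no trimming is used. For example, let $d\ge2$, let $X$ have a positive polynomial density on the closed unit ball, and let $\mu_0,\mu_1$ be polynomials. Then $f_\theta(y)$ is $(1-y^2)_+^{(d-1)/2}$ times a positive polynomial and $m_w$ is a ratio of polynomials, so Assumption 2 holds.

Three quantities describe the bias. Put $\nu=(1-\pi)\mu_1-\pi\mu_0$ and $\bar\nu=(1-\pi)m_1-\pi m_0$. With $X'$ an independent copy of $X$, let
$$\Psi(u)=E\left[\frac{E\{\nu(X')K(u^\top(X'-X))\mid X\}}{E\{K(u^\top(X'-X))\mid X\}}\right]-E\nu(X),$$
$$H=\operatorname{Cov}\{\nu(X),(X-EX)(X-EX)^\top\},\qquad b(\theta)=-\tfrac12E\{\partial_y^2\bar\nu(\theta,\theta^\top X)\}.$$
For the ATT, define $\Psi_t$, $H_t$ and $b_t$ in the same way from $\nu_t=-\mu_0$ and $\bar\nu_t=-m_0$.

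To describe the variance we use polar coordinates $\lambda=(\alpha,\rho,\theta)$, where $\rho\ge0$, $|\theta|=1$ and $\gamma(\lambda)=(\alpha,\rho\theta)$. These retain a direction when $\beta=0$. With $\gamma=\gamma(\lambda)$, $p=p_\gamma(X)$ and $m_w=m_w(\theta,\theta^\top X)$, set
$$\psi_\lambda=\frac{W(Y-m_1)}{p}-\frac{(1-W)(Y-m_0)}{1-p}+m_1-m_0-\tau,$$
$$\psi^t_\lambda=\frac1{E_\gamma W}\left[W\{Y-m_0-\tau_t(\gamma)\}-\frac{(1-W)p}{1-p}(Y-m_0)\right].$$

The likelihood score is $s_\gamma=(W-p)(1,X^\top)^\top$, and $I_\gamma=E_\gamma s_\gamma s_\gamma^\top$. Let $\phi_\lambda$ and $\phi^t_\lambda$ be the residuals from projecting $\psi_\lambda$ and $\psi^t_\lambda$ on $s_\gamma$ in $L^2(P_\gamma)$. Denote their variances by $\sigma^2(\lambda)$ and $\sigma_t^2(\lambda)$. For $\rho>0$, $\sigma^2(\lambda)$ is the variance $\tilde\sigma^2$ of Ding et al. (2025). At $\lambda=(\alpha_0,0,\theta)$ we write $\sigma(\theta)$ and $\sigma_t(\theta)$.

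## 3. Asymptotic Properties of the Kernel-matching Estimators

We begin with bandwidths comparable to the spread of the fitted scores. The first two theorems allow discrete covariates.

**Theorem 1.** Suppose that Assumption 1 holds and that $K$ is continuous and nonnegative with $K(0)>0$. If $h\to0$, $\gamma_N\to(\alpha_0,0)$ and $v\hat\beta/h\xrightarrow{d}U$, then

(i) $\hat\tau-\tau\xrightarrow{d}\Psi(U)$;

(ii) $\hat\tau_t-\tau_t\xrightarrow{d}\Psi_t(U)$.

In particular, $U=Z/c$ along a nearly randomized sequence with $\sqrt Nh\to c\in(0,\infty)$. For the Gaussian kernel, $\Psi(Z/c)$ has no atoms if $H\ne0$, or if Assumption 2 holds and $b\not\equiv0$. The same is true for the ATT.

**Remark.** The kernel weights sum to one for each unit being matched. However, the total weight that a unit receives as a match depends on its position. Smoothing therefore distorts the covariate distribution even when the two groups have the same distribution. The distortion vanishes when the bandwidth is very small or very large relative to the spread of the scores, and it persists in between.

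From now on, $K$ is the standard normal density. Let $\hat\tau_{\rm DM}$ be the difference between the two group means.

**Theorem 2.** Suppose that Assumption 1 holds, $\gamma_N$ is nearly randomized, and $Nh^2\to\infty$. Then

(i) $\hat\tau=\hat\tau_{\rm DM}-\{Z_N^\top HZ_N+o_p(1)\}/(2Nh^2)$;

(ii) $\hat\tau_t=\hat\tau_{\rm DM}-\{Z_N^\top H_tZ_N+o_p(1)\}/(2Nh^2)$.

**Assumption 3.** $h\to0$, and $h\ge N^{-1+\epsilon}$ for some $\epsilon>0$.

**Theorem 3.** Suppose that Assumptions 1–3 hold, $\gamma_N$ is nearly randomized, and $Nh^2\to0$. Let $\xi\sim\mathcal N(0,1)$ be independent of $Z$. Then

(i) $\hat\tau-\tau=N^{-1/2}R_N+Nh^2B_N$, where
$$(R_N,B_N)\xrightarrow{d}\left(\sigma(\Theta)\xi,\ \frac{b(\Theta)}{|Z|^2}\right);$$

(ii) $\hat\tau_t-\tau_t=N^{-1/2}R_{t,N}+Nh^2B_{t,N}$, where
$$(R_{t,N},B_{t,N})\xrightarrow{d}\left(\sigma_t(\Theta)\xi+\frac{\operatorname{Cov}\{X,\mu_1(X)-\mu_0(X)\}^\top(Z-\zeta)}{\pi},\ \frac{b_t(\Theta)}{|Z|^2}\right).$$

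Together, the three theorems cover every power of $N$ between $N^{-1}$ and $1$.

**Corollary 4.** Suppose that Assumptions 1 and 2 hold, $\gamma_N=(\alpha_0,0)$, and $h=N^{-\kappa}$. Let $(G,Z)$ be the joint normal limit of $\{\sqrt N(\hat\tau_{\rm DM}-\tau),Z_N\}$. Then $\hat\tau-\tau$, multiplied by the factor shown, has the following limit in distribution. Every limit is nondegenerate if $H\neq0$ and $b\not\equiv0$.

| Exponent | Factor | Limit |
|---|---|---|
| $0<\kappa<1/4$ | $N^{1/2}$ | $G$ |
| $\kappa=1/4$ | $N^{1/2}$ | $G-Z^\top HZ/2$ |
| $1/4<\kappa<1/2$ | $N^{1-2\kappa}$ | $-Z^\top HZ/2$ |
| $\kappa=1/2$ | $1$ | $\Psi(Z)$ |
| $1/2<\kappa<3/4$ | $N^{2\kappa-1}$ | $b(\Theta)/\lvert Z\rvert^2$ |
| $\kappa=3/4$ | $N^{1/2}$ | $\sigma(\Theta)\xi+b(\Theta)/\lvert Z\rvert^2$ |
| $3/4<\kappa<1$ | $N^{1/2}$ | $\sigma(\Theta)\xi$ |

In an observational study, the strength of confounding is unknown. We say that $\hat\tau$ is *uniformly consistent* if $\hat\tau-\tau=o_p(1)$ along every sequence in $\Gamma$. It is *uniformly root-$N$ consistent* if $\hat\tau-\tau=O_p(N^{-1/2})$ along every such sequence.

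**Theorem 5.** Under Assumptions 1–3, $\hat\tau-\tau=O_p(N^{-1/2}+Nh^2)$ along every sequence in $\Gamma$. If $b\not\equiv0$, then

(i) $\hat\tau$ is uniformly consistent if and only if $Nh^2\to0$;

(ii) $\hat\tau$ is uniformly root-$N$ consistent if and only if $N^3h^4=O(1)$.

The same statements hold for $\hat\tau_t$, with $b_t$ in place of $b$.

Thus the familiar bias of order $h^2$ is multiplied by $N$ in the worst case. The large bandwidths in the first row of the table work in an exact experiment, but they give inconsistency for some $\beta_N$ of order $h$.

### 3.1 Comparison with the semiparametric efficiency bound

Consider the experiment $(\alpha_0,0)$ and put $g=\mu_1/\pi+\mu_0/(1-\pi)$. Let $\Pi_\theta$ denote conditional expectation given $\theta^\top X$, and let $\Pi$ denote $L^2$ projection on the affine functions of $X$.

By direct subtraction, $\psi_\lambda$ is the efficient influence function plus $(W-\pi)(1-\Pi_\theta)g$. The efficient influence function is orthogonal to every function of the form $(W-\pi)k(X)$. Hence
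$$\sigma^2(\theta)=V_{\rm eff}+v\,\|(1-\Pi)(1-\Pi_\theta)g\|^2,$$
where $V_{\rm eff}$ is the bound of Hahn (1998). This never exceeds $V_{\rm eff}+v\operatorname{Var}g(X)$, the variance of the difference in means.

If $X$ is elliptical, then $\Pi_\theta$ preserves affine functions and so commutes with $\Pi$. In that case $\sigma^2(\theta)$ is also at most $V_{\rm eff}+v\|(1-\Pi)g\|^2$, the variance of linear regression adjustment with interactions (Lin, 2013). With a small enough bandwidth, kernel matching is therefore a useful adjustment in an experiment.

### 3.2 Variance estimation and uniform inference

Form $\hat\psi_i$ and $\hat\psi_i^t$ by substituting $\hat p_i$, $\hat m_{w,i}$, $\hat\tau$, $\hat\tau_t$ and $N_1/N$ into $\psi_\lambda$ and $\psi^t_\lambda$. Let $\hat s_i$ be $s_{\hat\gamma}$ evaluated at unit $i$. Let $\hat\sigma^2$ and $\hat\sigma_t^2$ be the mean squared residuals from the least squares regressions of $\hat\psi_i$ and $\hat\psi^t_i$ on $\hat s_i$. Put
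$$\hat a=\frac1{N_1}\sum_i\hat s_i(Y_i-W_i\hat\tau_t),\qquad \hat A=\hat a^\top\Big(\frac1N\sum_i\hat s_i\hat s_i^\top\Big)^{-1}\hat a.$$
We take the confidence level to be 95% for concreteness and define
$$\mathcal C=\hat\tau\pm z_{0.975}\,\hat\sigma/\sqrt N,\qquad \mathcal C_t=\hat\tau_t\pm\{\chi^2_{2,0.95}(\hat\sigma_t^2+\hat A)/N\}^{1/2}.$$
The ATT interval uses the critical value 2.45 in place of 1.96. This allows for the dependence between $\sigma_t(\Theta)$ and the term linear in $Z$ in Theorem 3(ii).

**Theorem 6.** Suppose that Assumptions 1–3 hold.

(i) If $N^3h^4\to0$, then
$$\sup_{\gamma\in\Gamma}|P_\gamma(\tau\in\mathcal C)-0.95|\to0,\qquad \liminf_{N\to\infty}\inf_{\gamma\in\Gamma}P_\gamma(\tau_t\in\mathcal C_t)\ge0.95.\tag{1}$$

(ii) Suppose that $b\not\equiv0$. If $N^3h^4\not\to0$, then $\liminf_N\inf_\Gamma P_\gamma(\tau\in\mathcal C)<0.95$. If $N^3h^4\to\infty$, then $\inf_\Gamma P_\gamma(\tau\in\mathcal C)\to0$. The last statement also holds for $\mathcal C_t$ when $b_t\not\equiv0$.

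(iii) Replace the bandwidth by $\hat h=h\cdot\operatorname{sd}(\hat p_1,\dots,\hat p_N)$. Then (1) holds whenever $Nh^4\to0$.

Measuring a caliper in standard deviations of the score is an old practice (Rosenbaum and Rubin, 1985). For a fixed nonconstant score, it changes the bandwidth only by a constant factor. Theorem 6 shows that at $h=N^{-1/2}$ it raises the limiting worst-case coverage from zero to the nominal level.

## 4. Worked Examples

The limits can be evaluated in closed form in simple designs. We report these calculations in place of simulations.

**Setting I: one binary covariate.** Let $X\sim\text{Bernoulli}(q)$ and $\mu_0(x)=\mu_1(x)=x$, so that the average effect is zero. For a symmetric kernel put $k=K(u)/K(0)$. Then
$$\Psi_t(u)=\frac{q(1-q)(1-2q)\,k(1-k)}{(1-q+qk)\{q+(1-q)k\}},\qquad \Psi=(2\pi-1)\Psi_t.$$
If $q\ne1/2$, the ATT estimator with $h=N^{-1/2}$ is inconsistent for every symmetric kernel in Theorem 1 that vanishes at infinity. This includes the Epanechnikov kernel. The outcome model here is linear and the score model is saturated.

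**Setting II: uniform covariates.** Let $X$ be uniform on the unit ball with $d\ge2$, and let $\mu_0(x)=\mu_1(x)=|x|^2$. Then
$$m_0(\theta,y)=\frac{2y^2+d-1}{d+1},\qquad b_t\equiv\frac2{d+1},\qquad H_t=-\frac{4\,\mathrm{Id}}{(d+2)^2(d+4)}.$$
In an experiment $|Z|^2=v(d+2)\chi_d^2$. For $h=N^{-\kappa}$ we obtain
$$Nh^2\,\hat\tau_t\xrightarrow{d}\frac{2v\chi^2_d}{(d+2)(d+4)}\quad\left(\tfrac14<\kappa<\tfrac12\right),$$
$$\frac{\hat\tau_t}{Nh^2}\xrightarrow{d}\frac{2}{(d+1)(d+2)v\chi^2_d}\quad\left(\tfrac12<\kappa<\tfrac34\right).$$
In both ranges, $\mathcal C_t$ reports a positive effect with probability tending to one, although the true effect is zero.

**Setting III: normal covariates.** The first term of $\Psi(u)$ is the mean of $\nu$ under the matched covariate distribution. Let $X$ be centered normal and put $\varsigma^2=u^\top\Sigma u$. Given $u^\top X=y$, the index of a match is normal with mean $y\varsigma^2/(1+\varsigma^2)$ and variance $\varsigma^2/(1+\varsigma^2)$. Matching therefore multiplies the variance of the index by
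$$1-\frac{\varsigma^2}{(1+\varsigma^2)^2}.\tag{2}$$
The loss reaches 25% when the bandwidth equals the standard deviation of the fitted scores. Normal covariates are unbounded, but truncation at a large radius satisfies Assumption 1 and changes (2) arbitrarily little.

## 5. Implications for the NSW Data Analysis

The experimental analysis in Ding et al. (2025) has 185 treated units, 260 controls, ten covariates and $h=0.05$. Thus $\sqrt Nh\approx1.05$, which is the regime of Theorem 1. Under complete randomization, the squared ratio of the score spread to the bandwidth is approximately
$$\varsigma^2=\frac{v\chi^2_{10}}{Nh^2}\approx0.218\,\chi^2_{10}.$$
Its central 90% range is about $[0.86,4.0]$. Over this range, the normal benchmark (2) gives a variance loss between 16% and 25%.

This calculation does not determine the error of their estimate, which also depends on the outcome regression. Nor does it contradict their theorems, which assume that the score has a density. It shows that their bandwidth is close to the one that distorts the matched sample most.

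## 6. Concluding Remarks

Overlap is best when the propensity score is constant, yet kernel matching with a deterministic bandwidth can fail in exactly that case. Uniform inference requires either $h=o(N^{-3/4})$ or a bandwidth that adapts to the spread of the fitted scores. We recommend the rescaling in Theorem 6(iii).

Our results assume bounded variables, fixed dimension and a logistic link. Apart from Theorem 1 they use the Gaussian kernel, and the ATT interval is conservative. Bandwidths of order $N^{-1}$ are not covered.

## References

- Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.
- Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2153–2211.
- Busso, M., DiNardo, J. and McCrary, J. (2014). New evidence on the finite sample properties of propensity score reweighting and matching estimators. *Rev. Econ. Stat.* 96, 885–897.
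- Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 231–239.
- Ding, C., Li, Z., Gao, W. and Ng, H. K. T. (2025). Estimation of treatment effects based on kernel matching. arXiv:2502.10958.
- Frölich, M. (2005). Matching estimators and optimal bandwidth choice. *Stat. Comput.* 15, 197–215.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.
- He, Y. and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.
- Heckman, J. J., Ichimura, H. and Todd, P. (1998). Matching as an econometric evaluation estimator. *Rev. Econ. Stud.* 65, 261–294.
- King, G. and Nielsen, R. (2019). Why propensity scores should not be used for matching. *Polit. Anal.* 27, 435–454.
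- Kormos, M., van der Pas, S. and van der Vaart, A. (2023). Asymptotics of caliper matching estimators for average treatment effects. arXiv:2304.08373.
- Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7, 295–318.
- Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.
- Rosenbaum, P. R. and Rubin, D. B. (1985). Constructing a control group using multivariate matched sampling methods that incorporate the propensity score. *Amer. Statist.* 39, 33–38.
- Rubin, D. B. and Thomas, N. (1992). Characterizing the effect of matching using linear propensity score methods with normal distributions. *Biometrika* 79, 797–809.
- Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109, 551–558.
- Ulloa-Pérez, E., Carone, M. and Luedtke, A. (2024). Propensity score augmentation in matching-based estimation of causal effects. arXiv:2409.19230.

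## Appendix A. Proof of Main Results

### Preliminary

Write $\mathbb P_N$ for the sample mean and $\mathbb G_N=\sqrt N(\mathbb P_N-E_{\gamma_N})$. The logistic log-likelihood is concave, its derivatives per observation are bounded, and $I_\gamma$ is continuous and positive definite. The standard expansion therefore holds along any sequence $\gamma_N\to\gamma_\infty$:
$$\sqrt N(\hat\gamma-\gamma_N)=I_{\gamma_\infty}^{-1}\mathbb G_Ns_{\gamma_N}+o_p(1).\tag{A.1}$$
The limit has a density. Passing to subsequences along which $\sqrt N\beta_N$ converges or diverges gives, for every sequence in $\Gamma$,
$$1/|\hat\beta|=O_p(\sqrt N).\tag{A.2}$$

For the rest of this preliminary part, Assumptions 1 and 2 hold and $K$ is Gaussian. Fix $R$ larger than $\sup|X|$ and $\sup_\Gamma|\gamma|$. Let $\lambda$ range over the compact set $\Lambda=[-R,R]\times[0,R]\times\{|\theta|=1\}$. Constants $c$ and $C$ do not depend on $\lambda$, $N$ or the bandwidth.

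Define the standardized score
$$S=G_\lambda(\theta^\top X),\qquad G_\lambda(y)=\int_0^yF'(\alpha+\rho t)\,dt.$$
Then $p_{\gamma(\lambda)}(X)=F(\alpha)+\rho S$. Matching on the propensity score with bandwidth $h$ is thus matching on $S$ with bandwidth $\eta=h/\rho$. The map $G_\lambda$ is smooth and its derivative is bounded away from zero on $[-R,R]$, even at $\rho=0$. Put $J=G_\lambda([-R,R])$.

We treat the imputation of $Y(0)$, since that of $Y(1)$ is symmetric. Under $P_{\gamma(\lambda)}$, use the following notation.

- $q$ is the subdensity of $S$ on $\{W=0\}$.
- $r(S)=p/(1-p)$, so $rq$ is the subdensity on $\{W=1\}$.
- $m(S)=m_0(\theta,\theta^\top X)$. Assignment depends only on $S$, so $m(S)=E(Y\mid S,W=0)$.

By Assumption 2, $\sup q+\int|q'|\le C$, and $r,r',m,m',m''$ are uniformly bounded on $J$. With $K_\eta=\eta^{-1}K(\cdot/\eta)$, put
$$q_\eta=K_\eta*q,\qquad m_\eta=\frac{K_\eta*(qm)}{q_\eta},\qquad D_0(\lambda,\eta)=\int rq\,(m_\eta-m).$$
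Let $D_1$ be the analogous quantity with the groups exchanged. Set $D=D_1-D_0$ and $D^t=-D_0/E_{\gamma(\lambda)}W$.

We use a covering bound of the kind in Devroye and Wagner (1980). On an interval $B$ of length $\eta$ we have $q_\eta\ge K(1)\eta^{-1}\int_Bq$. Hence
$$\int_Bq/q_\eta\le\eta/K(1).\tag{A.3}$$

**Lemma A.1.** We have $|D|+|D^t|\le C\eta^2$. If $\lambda_N\to(\alpha_0,0,\theta)$ and $\eta_N\to0$, then $D/\eta_N^2\to b(\theta)/v^2$ and $D^t/\eta_N^2\to b_t(\theta)/v^2$.

*Proof.* Write $m(y)-m(t)=m'(t)(y-t)+k(y,t)(y-t)^2$, where $k(y,t)$ is a value of $m''/2$ between $t$ and $y$. For the Gaussian kernel, integration by parts gives
$$\int K_\eta(y-t)(y-t)q(y)\,dy=\eta^2\int K_\eta(y-t)q'(y)\,dy.$$
By Fubini's theorem,
$$\begin{aligned}\frac{D_0}{\eta^2}={}&\int q'(y)\left[\int K_\eta(y-t)\,r(t)m'(t)\frac{q(t)}{q_\eta(t)}\,dt\right]dy\\&+\int q(y)\left[\int\frac{(y-t)^2}{\eta^2}K_\eta(y-t)\,r(t)k(y,t)\frac{q(t)}{q_\eta(t)}\,dt\right]dy.\end{aligned}$$
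Apply (A.3) on consecutive intervals of length $\eta$. It shows that both brackets are uniformly bounded, which proves the first claim. It also shows that the contribution of $|y-t|>L\eta$ to each bracket tends to zero uniformly as $L\to\infty$.

Along $\lambda_N$, the functions $q$ converge uniformly and their derivatives converge in $L^1$. The functions $r,m',m''$ converge uniformly near the limiting support. At any $y$ where the limiting $q$ is positive, $q(t)/q_\eta(t)\to1$ uniformly on $|y-t|\le L\eta$. The brackets therefore tend to $rm'(y)$ and $rm''(y)/2$.

Since $q'=0$ almost everywhere on $\{q=0\}$, dominated convergence gives
$$D_0/\eta_N^2\to\int r\,(m'q'+m''q/2).$$
In the limit $r=\pi/(1-\pi)$ and $S=v\theta^\top X$. Integrating by parts, the right side equals $-\pi E\{\partial_y^2m_0(\theta,\theta^\top X)\}/(2v^2)$. The limit for $D_1$ has $1-\pi$ and $m_1$ in place of $\pi$ and $m_0$. ∎

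An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-L})$ for every $L$, uniformly in the parameters. The intersection of polynomially many such events holds w.o.p. Define
$$w_j(t)=\frac{(1-W_j)K_\eta(S_j-t)}{\sum_k(1-W_k)K_\eta(S_k-t)},\qquad \hat m(t)=\sum_jw_j(t)Y_j.$$

**Lemma A.2.** Fix $0<\epsilon<1/5$. For $\lambda\in\Lambda$ and $N^{-1+\epsilon}\le\eta\le1$, w.o.p. under $P_{\gamma(\lambda)}$,
$$\Big|\mathbb P_N\big[W\{\hat m(S)-m(S)\}-(1-W)r(S)\{Y-m(S)\}\big]-D_0\Big|\le N^{-\epsilon/20}(N^{-1/2}+\eta^2).\tag{A.4}$$
If also $\eta\le N^{-\epsilon}$, then w.o.p.
$$\mathbb P_N\{\hat m(S)-m(S)\}^2\le N^{-\epsilon/20}.\tag{A.5}$$

*Proof.* Put $\ell=\lceil\log^2N\rceil$, $\tilde m(t)=\sum_jw_j(t)m(S_j)$ and $\omega_j=\sum_iW_iw_j(S_i)$. The expression inside the absolute value in (A.4) is $T_1-D_0+T_2$, where
$$T_1=\mathbb P_N[W(\tilde m-m)(S)],\qquad T_2=\frac1N\sum_j(1-W_j)\{\omega_j-r(S_j)\}\{Y_j-m(S_j)\}.$$

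*Step 1: runs of treated units.* Order the units by $S$. Given the scores, the treatments are independent with probabilities bounded away from one. Hence, w.o.p., no $\ell$ consecutive units are all treated. We work on this event.

Suppose that $k$ controls, including control $j$, lie between $S_j$ and a treated score $S_i$. Then $w_j(S_i)\le1/k$, because $K$ is symmetric and unimodal. For each $k$ there are at most $2\ell$ such treated units. Therefore
$$\omega_j\le2\ell(1+\log N)\le C\ell^2.\tag{A.6}$$

Let $d_i$ be the distance from $S_i$ to the nearest control. The controls divide $J$ into gaps, each containing fewer than $\ell$ treated units, so $\sum_id_i\le C\ell$. A control farther than $d_i+\eta\ell$ from $S_i$ has weight at most $e^{-\ell^2/2}$. It follows that
$$|\tilde m(S_i)-m(S_i)|\le C(d_i+\eta\ell).\tag{A.7}$$

*Step 2: the term $T_1$.* Let $J^*=\{t\in J:q_\eta(t)\ge e^{-\ell}\}$. By (A.3), $\Pr(S\notin J^*)\le Ce^{-\ell}\int q/q_\eta\le Ce^{-\ell}$, so all scores lie in $J^*$ w.o.p. Splitting the convolution at distance $\eta\ell$ shows that $|m_\eta-m|\le C\eta\ell$ on $J^*$. Hoeffding's inequality, applied after restricting to $J^*$, gives w.o.p.
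$$|\mathbb P_N[W(m_\eta-m)(S)]-D_0|\le C\eta\ell^2/\sqrt N.\tag{A.8}$$

Next,
$$(\tilde m-m_\eta)(t)=\frac{Q(t)}{\sum_j(1-W_j)K\{(S_j-t)/\eta\}},$$
where
$$Q(t)=\sum_j(1-W_j)K\{(S_j-t)/\eta\}\{m(S_j)-m_\eta(t)\}.$$
For $t\in J^*$, the summands of $Q(t)$ have mean zero, are bounded by $C\eta\ell$, and have variance at most $C\eta^3\ell^2$. Condition on a treated unit $i$, whose own summand is zero. Bernstein's inequality gives $|Q(S_i)|\le\eta\ell^2\sqrt{N\eta}$ w.o.p.

Partition $J$ into at most $C/\eta$ cells of length at most $\eta$. A cell with $n\ge1$ controls contains at most $2n\ell$ treated units, and the denominator for each is at least $K(1)n$. Such a cell contributes at most $C\eta\ell^3\sqrt{N\eta}$ to $\sum_iW_i|\tilde m-m_\eta|(S_i)$.

The cells without controls contain at most $C\ell/\eta$ units in total. By (A.7) and $\sum_i d_i\le C\ell$, they contribute at most $C\ell^2$. Summing over the cells and using (A.8), we obtain w.o.p.
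$$|T_1-D_0|\le C\ell^3\sqrt{\eta/N}.\tag{A.9}$$

*Step 3: the term $T_2$.* Put $\Delta=N^{-1}\sum_j(1-W_j)\{\omega_j-r(S_j)\}^2$. Given all the $(S_i,W_i)$, the control residuals are independent, bounded and centered. Hoeffding's inequality gives w.o.p.
$$|T_2|\le\ell\sqrt{\Delta/N}.\tag{A.10}$$
By (A.6), $\Delta\le C\ell^4$. If $\eta>N^{-\epsilon}$, then $\eta^2>N^{-2/5}$, and (A.4) follows from (A.9) and (A.10).

*Step 4: the weights when $\eta\le N^{-\epsilon}$.* Put $\delta=N^{-\epsilon/5}$. Call $y$ *regular* if
$$q(y)\ge\delta\quad\text{and}\quad\int_{|t-y|\le2\eta\ell}|q'(t)|\,dt\le\delta^2.$$
The second condition fails on a set of Lebesgue measure at most $C\eta\ell/\delta^2\le C\delta$. Hence $S$ is irregular with probability at most $C\delta$, and w.o.p. at most $CN\delta$ scores are irregular.

Let $\hat q_w(t)=\mathbb P_N[1\{W=w\}K_\eta(S-t)]$. Apply Bernstein's inequality conditionally on each unit, using $N\eta\delta^4\ge N^{\epsilon/5}$. It gives, w.o.p. and at every sample score,
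$$|\hat q_0-q_\eta|+|\hat q_1-K_\eta*(rq)|+|\hat q_0\hat m-K_\eta*(qm)|\le C\delta^2.$$
For a regular sample score $y$, it follows that
$$\hat m(y)=m(y)+O(\delta),\qquad \hat q_1(y)=r(y)q(y)+O(\delta^2).$$
It also follows that $\hat q_0(S_i)=q(y)\{1+O(\delta)\}$ whenever $|S_i-y|\le\eta\ell$. The first relation and the boundedness of $\hat m$ give (A.5).

Now let $y=S_j$ be a regular control score. The treated units within distance $\eta\ell$ contribute to $\omega_j$ the amount
$$\frac1N\sum_{i:|S_i-y|\le\eta\ell}\frac{W_iK_\eta(S_i-y)}{\hat q_0(S_i)}=r(y)+O(\delta).$$

For the other treated units, note that $q\ge\delta/2$ on $[y-2\eta,y+2\eta]$. Thus, w.o.p., both $[y-2\eta,y-\eta]$ and $[y+\eta,y+2\eta]$ contain a control. A treated unit at distance $x\eta$ from $y$, with $x>\ell$, is then within $(x-1)\eta$ of a control. Its weight on $j$ is at most $e^{1/2-x}$. These units contribute at most $Ne^{1-\ell}$ in total.

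Consequently $\omega_j=r(S_j)+O(\delta)$ for regular controls. With (A.6), this gives $\Delta\le C\delta\ell^4$. Now (A.9) and (A.10) imply (A.4). ∎

Analyzing a candidate score under the law for which it is the true score is an idea of Abadie and Imbens (2016). The tail bounds in Lemma A.2 let us do this simultaneously over all candidate directions and bandwidths. Let $\hat\lambda$ be the polar form of $\hat\gamma$. Let $\hat\eta$ be the bandwidth, which may depend on the data, divided by $|\hat\beta|$.

**Lemma A.3.** Let $\gamma_N\to\gamma_\infty$ and $0<\epsilon<1/5$. Suppose that $N^{-1+\epsilon}\le\hat\eta\le1$ with probability tending to one. Put $a=\nabla\tau_t(\gamma_\infty)$. Then
$$\hat\tau-\tau=N^{-1/2}\mathbb G_N\phi_{\hat\lambda}+D(\hat\lambda,\hat\eta)+o_p(N^{-1/2}+\hat\eta^2),$$
$$\hat\tau_t-\tau_t=N^{-1/2}\mathbb G_N\big(\phi^t_{\hat\lambda}+a^\top I_{\gamma_\infty}^{-1}s_{\gamma_N}\big)+D^t(\hat\lambda,\hat\eta)+o_p(N^{-1/2}+\hat\eta^2).$$
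If also $\hat\eta\le N^{-\epsilon}$ with probability tending to one, then $\hat\sigma-\sigma(\hat\lambda)$, $\hat\sigma_t-\sigma_t(\hat\lambda)$ and $\hat A-a^\top I_{\gamma_\infty}^{-1}a$ are $o_p(1)$.

*Proof.* For one observation,
$$E_\gamma\left(\frac{dP_{\gamma_N}}{dP_\gamma}\right)^2=1+E\frac{(p_{\gamma_N}-p_\gamma)^2}{p_\gamma(1-p_\gamma)}\le1+C|\gamma-\gamma_N|^2.$$
Suppose that $|\gamma-\gamma_N|\le L/\sqrt N$. By the Cauchy–Schwarz inequality, every sample event $\mathcal E$ satisfies $P_{\gamma_N}(\mathcal E)\le e^{CL^2}P_\gamma(\mathcal E)^{1/2}$. Hence the conclusions of Lemma A.2 hold w.o.p. under $P_{\gamma_N}$ at each point of
$$\{(\lambda,\eta):|\gamma(\lambda)-\gamma_N|\le L/\sqrt N,\ N^{-1+\epsilon}\le\eta\le1\}.$$
This set, and its subset with $\eta\le N^{-\epsilon}$, have $N^{-10}$-nets of polynomial size. The conclusions hold simultaneously on these nets.

The log-weights $-(S_j-S_i)^2/(2\eta^2)$ are $CN^3$-Lipschitz in $(\lambda,\eta)$. A normalized weighted mean of bounded variables is Lipschitz in its log-weights for the supremum norm. This applies both to $\hat m(S_i)$ and to the population mean $m_\eta(S)$, viewed as a weighted integral over the fixed law of $(X,Y(0))$.

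The left sides of (A.4) and (A.5) are therefore $CN^3$-Lipschitz, and the bounds extend from the nets to the whole sets up to a factor of two. By (A.1), taking $L$ large allows us to substitute $(\hat\lambda,\hat\eta)$.

Adding the expansions for the two groups gives
$$\hat\tau-\tau=\mathbb P_N\psi_{\hat\lambda}+D+o_p(N^{-1/2}+\hat\eta^2),$$
$$\hat\tau_t-\tau_t(\hat\gamma)=\frac{E_{\hat\gamma}W}{\mathbb P_NW}\left\{\mathbb P_N\psi^t_{\hat\lambda}+D^t\right\}+o_p(N^{-1/2}+\hat\eta^2).$$
The likelihood equation $\mathbb P_Ns_{\hat\gamma}=0$ allows us to replace $\psi$ by $\phi$ in both lines.

With $\gamma=\gamma(\lambda)$, we have uniformly
$$dP_{\gamma_N}/dP_\gamma=1+(\gamma_N-\gamma)^\top s_\gamma+O(|\gamma_N-\gamma|^2).$$
Under $P_\gamma$, the functions $\phi_\lambda$ and $\phi_\lambda^t$ are centered and orthogonal to $s_\gamma$. Their means under $P_{\gamma_N}$ are therefore $O(|\gamma_N-\gamma|^2)$, which is $O_p(N^{-1})$ at $\hat\lambda$.

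The functions $\phi_\lambda$ and $\phi^t_\lambda$ are bounded and Lipschitz in $\lambda$ for the supremum norm. By Hoeffding's inequality, their empirical processes have sub-Gaussian increments on the finite-dimensional compact set $\Lambda$. Dudley's entropy bound makes these processes tight in $C(\Lambda)$.

The ratio $E_{\hat\gamma}W/\mathbb P_NW$ tends to one and, by this tightness and Lemma A.1, may be dropped. Applying the delta method and (A.1) to $\tau_t(\hat\gamma)-\tau_t(\gamma_N)$ completes both expansions.

For the last claim, (A.5) and the consistency of $\hat\tau$ give $\mathbb P_N(\hat\psi-\psi_{\hat\lambda})^2=o_p(1)$. The norm of a least squares residual is 1-Lipschitz in the response. The uniform law of large numbers for bounded Lipschitz classes then gives $\hat\sigma-\sigma(\hat\lambda)=o_p(1)$. The argument for $\hat\sigma_t$ is the same. Finally,
$$\nabla\tau_t(\gamma)=E_\gamma[s_\gamma\{Y-W\tau_t(\gamma)\}]/E_\gamma W,$$
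so $\hat a\xrightarrow{p}a$ and the claim for $\hat A$ follows. ∎

**Lemma A.4.** Every sequence in $\Gamma$ has a subsequence along which $\gamma_N\to\gamma_\infty$ and
$$(\mathbb G_Ns_{\gamma_N},\ \hat\lambda,\ \mathbb G_N\phi_{\hat\lambda})\xrightarrow{d}(V,\ \lambda_*,\ \sigma(\lambda_*)\xi).$$
Here $V\sim\mathcal N(0,I_{\gamma_\infty})$, $\lambda_*$ is a function of $V$, and $\xi\sim\mathcal N(0,1)$ is independent of $V$. The same holds for $\phi^t$ and $\sigma_t$. For a nearly randomized sequence, no subsequence is needed and $\lambda_*=(\alpha_0,0,\Theta)$.

*Proof.* By the tightness just proved and Lindeberg's theorem, $(\mathbb G_Ns_{\gamma_N},\mathbb G_N\phi_\cdot)$ converges to a centered Gaussian pair $(V,\mathbb G\phi_\cdot)$. The limit has continuous paths and the covariance given by $P_{\gamma_\infty}$.

Pass to a subsequence along which one of two cases holds.

- $\sqrt N|\beta_N|\to\infty$ and $\beta_N/|\beta_N|$ converges. By (A.1), $\hat\lambda$ converges in probability to a constant.
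- $\sqrt N\beta_N$ converges. Then $\sqrt N\hat\beta$ converges jointly to an affine function of $V$ that is almost surely nonzero, and its direction converges too.

In both cases $\hat\lambda$ converges jointly to a function $\lambda_*$ of $V$ with $\gamma(\lambda_*)=\gamma_\infty$. By continuous mapping, $\mathbb G_N\phi_{\hat\lambda}$ converges jointly to $\mathbb G\phi_{\lambda_*}$.

Every $\phi_\lambda$ with $\gamma(\lambda)=\gamma_\infty$ is orthogonal to $s_{\gamma_\infty}$. Thus the entire Gaussian process $\{\mathbb G\phi_\lambda:\gamma(\lambda)=\gamma_\infty\}$ is independent of $V$. Given $V$, the variable $\mathbb G\phi_{\lambda_*}$ is therefore $\mathcal N(0,\sigma^2(\lambda_*))$. ∎

The functions $\sigma$ and $\sigma_t$ are continuous and positive on $\Lambda$. Indeed, $\phi_\lambda$ and $\phi^t_\lambda$ each contain $(1-W)\{Y-\mu_0(X)\}$ times a nonvanishing function of $X$. This term is orthogonal to the others and has positive variance by Assumption 1.

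### Proof of Theorem 1

Put $\hat u=v\hat\beta/h=O_p(1)$. Since $\hat\gamma\xrightarrow{p}(\alpha_0,0)$ and $F'(\alpha_0)=v$, the mean value theorem gives
$$\max_{i,j}\left|(\hat p_j-\hat p_i)/h-\hat u^\top(X_j-X_i)\right|=o_p(1).$$

Restrict $(u,x)$ to the compact set $\{|u|\le L\}\times\operatorname{supp}X$. The functions $1\{W=w\}Y^kK(u^\top(X-x))$, $k=0,1$, are bounded and equicontinuous in $(u,x)$. Their sample means converge uniformly in probability to their means under $P_{(\alpha_0,0)}$. The function $EK(u^\top(X-x))$ is continuous and positive on this set, so it is bounded away from zero. Hence
$$\max_i|\hat m_{w,i}-M_w(\hat u,X_i)|=o_p(1),\qquad M_w(u,x)=\frac{E\{\mu_w(X)K(u^\top(X-x))\}}{EK(u^\top(X-x))}.$$

A second uniform law of large numbers shows that the average of $M_w(u,X_i)$ over either group converges to $EM_w(u,X)$, uniformly in $|u|\le L$. Therefore
$$\hat\tau-\tau=\Psi(\hat u)+o_p(1),\qquad \hat\tau_t-\tau_t=\Psi_t(\hat u)+o_p(1).$$
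Parts (i) and (ii) follow by continuity.

Now let $K$ be Gaussian. The numerator and denominator of $M_w$ are entire functions of $u$. The denominator is bounded away from zero on a complex neighborhood of each real $u$, uniformly in $x$. Thus $\Psi$ is real analytic, and $\Psi(0)=0$.

Expanding the kernel at zero gives $\Psi(u)=-u^\top Hu/2+O(|u|^4)$. Under Assumption 2 we also have $D\{(\alpha_0,0,\theta),\eta\}=\Psi(v\theta/\eta)$. Lemma A.1 then gives $L^2\Psi(L\theta)\to b(\theta)$ as $L\to\infty$. Either condition in the theorem therefore makes $\Psi$ nonconstant. The level sets of a nonconstant real analytic function have Lebesgue measure zero, so $\Psi(Z/c)$ has no atoms. The same argument applies to $\Psi_t$. ∎

### Proof of Theorem 2

Put $e_i=\{\hat p_i-F(\hat\alpha)\}/h$. Uniformly in $i$,
$$e_i=\{Z_N^\top X_i+o_p(1)\}/(\sqrt Nh).$$
Let a bar with subscript $w$, and $\operatorname{Cov}_w$, denote the sample mean and covariance in group $w$. Since $K(y)/K(0)=1-y^2/2+O(y^4)$, we have uniformly in $i$
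$$\hat m_{w,i}=\bar Y_w-\tfrac12\operatorname{Cov}_w\{Y,(e-e_i)^2\}+O_p\{(Nh^2)^{-2}\}.$$
The covariance is affine in $e_i$, so its average over group $1-w$ is $\operatorname{Cov}_w\{Y,(e-\bar e_{1-w})^2\}$. By the law of large numbers this equals
$$\frac{Z_N^\top\operatorname{Cov}\{\mu_w(X),(X-EX)(X-EX)^\top\}Z_N+o_p(1)}{Nh^2}.$$
Substituting into the two estimators and using $N_1/N\xrightarrow{p}\pi$ proves both parts. ∎

### Proof of Theorem 3 and Corollary 4

Here $\hat\eta^2=v^2Nh^2/|Z_N|^2=o_p(1)$. Also $\hat\eta\ge h/R$ with probability tending to one. Lemma A.3 therefore applies after decreasing $\epsilon$.

By Lemma A.1 and the extended continuous mapping theorem, $D(\hat\lambda,\hat\eta)/(Nh^2)$ converges to $b(\Theta)/|Z|^2$, jointly with the limit in Lemma A.4. This proves (i).

For (ii), the gradient $a$ at $(\alpha_0,0)$ has intercept component zero and slope component $(1-\pi)\operatorname{Cov}\{X,\mu_1(X)-\mu_0(X)\}$. The slope component of $I_{\gamma_\infty}^{-1}V$ is $(Z-\zeta)/v$. Their product is the stated linear term.

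The corollary follows by substituting $h=N^{-\kappa}$ in Theorems 1–3. ∎

### Proof of Theorem 5

It suffices to argue along subsequences. If $Nh^2$ is bounded away from zero, the upper bound follows from the boundedness of $Y$. If $Nh^2\to0$, then $\hat\eta^2=O_p(Nh^2)$ by (A.2), and the bound follows from Lemmas A.1, A.3 and A.4. This also proves sufficiency in (i) and (ii).

For necessity, pass to a subsequence along which $\sqrt Nh\to c\in[0,\infty]$.

*Case 1: $0<c<\infty$.* Take $\gamma_N=(\alpha_0,0)$. By Theorem 1, $\hat\tau-\tau$ has a limit that is almost surely nonzero.

*Case 2: $c=\infty$.* Choose $u$ with $\Psi(u)\ne0$ and take $\gamma_N=(\alpha_0,hu/v)$. Then $v\hat\beta/h\xrightarrow{p}u$ by (A.1). Theorem 1 gives $\hat\tau-\tau\xrightarrow{p}\Psi(u)\neq0$.

*Case 3: $c=0$ and $N^3h^4\to\infty$.* Choose $\theta_0$ with $b(\theta_0)\ne0$, and take a nearly randomized sequence with $\zeta=L\theta_0$. Theorem 3 gives $(\hat\tau-\tau)/(Nh^2)\xrightarrow{d}b(\Theta)/|Z|^2$. Hence, for every $M$,
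$$\limsup_NP_{\gamma_N}(\sqrt N|\hat\tau-\tau|\le M)\le\Pr\{b(\Theta)=0\}.\tag{A.11}$$
Since $b$ is continuous, the right side tends to zero as $L\to\infty$.

Cases 1 and 2 prove necessity in (i), and the three cases together prove it in (ii). The argument for the ATT is identical. ∎

### Proof of Theorem 6

*Parts (i) and (iii).* In (i), (A.2) gives $\hat\eta^2=o_p(N^{-1/2})$, and $\hat\eta\ge h/R$ with probability tending to one.

In (iii), $\hat\eta=h\cdot\operatorname{sd}(S_1,\dots,S_N)$, with $S$ evaluated at $\hat\lambda$. The derivative of $G_\lambda$ is bounded above and below, and $\Sigma$ is nonsingular. Thus $ch\le\hat\eta\le Ch$ with probability tending to one, and again $\hat\eta^2=o_p(N^{-1/2})$.

In either case, all the conclusions of Lemma A.3 hold and the bias is negligible. Along the subsequences of Lemma A.4,
$$\sqrt N(\hat\tau-\tau)/\hat\sigma\xrightarrow{d}\xi.$$

For the ATT put $A=a^\top I_{\gamma_\infty}^{-1}a$. Write $a^\top I_{\gamma_\infty}^{-1}V=A^{1/2}\xi'$, where $\xi'$ is standard normal and independent of $\xi$. Then
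$$\frac{N(\hat\tau_t-\tau_t)^2}{\hat\sigma_t^2+\hat A}\xrightarrow{d}\frac{\{\sigma_t(\lambda_*)\xi+A^{1/2}\xi'\}^2}{\sigma_t^2(\lambda_*)+A}\le\xi^2+\xi'^2,$$
by the Cauchy–Schwarz inequality. The upper bound has the $\chi_2^2$ distribution. Every sequence in $\Gamma$ has such a subsequence, so (1) follows.

*Part (ii).* Suppose first that $N^{3/2}h^2\to c\in(0,\infty)$ along a subsequence. Take $\gamma_N=(\alpha_0,0)$. Then $\hat\eta=O_p(N^{-1/4})$, and Lemmas A.1, A.3 and A.4 give
$$\frac{\sqrt N(\hat\tau-\tau)}{\hat\sigma}\xrightarrow{d}\xi+\frac{c\,b(\Theta)}{\sigma(\Theta)|Z|^2}.$$
The shift is independent of $\xi$ and is nonzero with positive probability. Any nonzero shift strictly lowers the normal probability of a symmetric interval. The limiting coverage is therefore below 0.95.

Suppose instead that $N^3h^4\to\infty$, possibly along a subsequence. Since $Y$ is bounded, $\hat\sigma$, $\hat\sigma_t$ and $\hat A$ are $O_p(1)$ for any bandwidth. Both intervals thus have length $O_p(N^{-1/2})$.

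Every subsequence has a further subsequence in one of the three cases in the proof of Theorem 5. In Cases 1 and 2, the coverage along the chosen $\gamma_N$ tends to zero. In Case 3, its upper limit is bounded by the right side of (A.11), which can be made arbitrarily small. The worst-case coverage therefore tends to zero. ∎
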